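\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax Recovery of Self and Mutually Exciting\\ Networks without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery guarantee of Wei, Xie, Josef and Kamaleswaran for discrete-time Hawkes networks depends on the smallest eigenvalue $\lambda_1$ of an empirical Gram matrix, for which no quantitative bound is given. We remove this dependence for exciting networks whose event probabilities stay away from zero and one. The link may be non-linear, the graph and the memory depth are arbitrary, and no stationarity or mixing is assumed. For binary networks with $d$ parameters per node, we prove that $\lambda_1\ge d^{-4-o(1)}$ after polynomially many observations. This yields an explicit error bound for the Variational Inequality (VI) estimator, which extends to the edge weights in the presence of arbitrary exogenous covariates. For smooth links, a one-step correction attains error $d^{2+o(1)}/\sqrt T$. We show that both exponents are optimal, already for acyclic graphs with the sigmoid link, and that no polynomial bound holds if inhibition is allowed. The main tool is a sharp anti-concentration inequality for linear forms in monotonically dependent bits.
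\end{abstract}

{\small\noindent\textbf{Keywords:} Discrete-time Hawkes network; Generalized linear model; Anti-concentration; Minimax rate.}

\section{Introduction}

Event time series, such as hourly records of organ dysfunctions, are often summarized by a graph showing which events trigger which. Wei, Xie, Josef and Kamaleswaran \cite{wei} learn this graph with a generalized linear model, the \emph{discrete-time Hawkes network}, fitted by a monotone Variational Inequality (VI). Their Theorem~1 states that, with probability at least $1-\varepsilon$, the $d$ parameters of node $i$ satisfy
\begin{equation}\label{eq:old}
\norm{\hat\theta_i-\theta_i^\star}_2\le\frac{M_w}{m_g\lambda_1}\sqrt{\frac{d\log(2d/\varepsilon)}{T}}.
\end{equation}
Here $T$ is the time horizon, $M_w$ bounds the features, $m_g$ is the smallest slope of the link, and $\lambda_1$ is the smallest eigenvalue of the empirical Gram matrix.

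However, \eqref{eq:old} does not say how long a network must be observed. The features are generated by the network itself, so $\lambda_1$ depends on the unknown parameters. The elementary lower bound, which uses only that every history has positive probability, is exponentially small in $d$. Moreover, on a single trajectory a static covariate is collinear with the intercept, and then $\lambda_1=0$.

In this work, we determine how small $\lambda_1$ can be when the interactions are exciting, which is the case adopted for the main real-data analysis in \cite{wei}. The answer is $d^{-4+o(1)}$. We use it to replace \eqref{eq:old} by a bound containing no eigenvalue (Theorem~\ref{thm:vi}), and to identify the minimax error as $d^{2+o(1)}/\sqrt T$ (Theorems~\ref{thm:onestep} and \ref{thm:lower}). The guarantees apply to dense and strongly coupled networks, whatever their mixing time.

\subsection{Motivating example}
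Suppose one node excites $k$ others. The average of these $k$ nodes is an affine function of their parent's previous value, up to noise of order $k^{-1/2}$. Hence $\lambda_1=O(1/k)$ as soon as two lags are used. With a non-linear link, further nodes can measure this noise and cancel it in a linear combination, and their own noise can be cancelled in turn. With inhibition the cancellation can go on indefinitely. We show that with excitation alone it can reach accuracy about $d^{-2}$ and no better.

\subsection{Literature}

\subsubsection{VI-based estimation}
The VI estimator is due to \cite{jn} and was applied to Bernoulli processes in \cite{jnxx}. The guarantees in \cite{wei,weixie,zhu} involve $\lambda_1$ or an assumed monotonicity modulus. Self-normalized inequalities \cite{aps,wwr} improve $\lambda_1^{-1}$ to $\lambda_1^{-1/2}$, up to logarithms, and \cite{khamaru} gives minimax lower bounds for adaptive designs. These results take the Gram matrix as given.

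\subsubsection{Gram matrices of event time series}
With one lag, the conditional covariance of the features is diagonal, which gives an eigenvalue bound directly \cite{hall}. Two lags are handled in \cite{mark} by diagonal dominance. Stationary univariate models are treated in \cite{kazemipour}, and stationary linear Hawkes processes in \cite{wang}. For sparse, weakly coupled Hawkes networks, logarithmic observation time suffices \cite{link}. Closest to our setting, \cite{pandit} studies non-linear Bernoulli networks with many lags. That work assumes a contraction condition and a lower bound on the spectral density, and notes the difficulty of deriving the latter from the parameters. We know of no earlier polynomial bound for non-linear networks with unrestricted graph and memory.

\subsubsection{Techniques}
The bit sequences we study are monotone versions of Santha--Vazirani sources \cite{sv}. Our argument modifies the standard monotone coupling \cite{liggett}, with a reweighting in the spirit of spine methods for branching processes \cite{lpp}. Passing from conditional to empirical second moments without mixing follows the idea of \cite{simchowitz}. Our correction is a classical one-step estimator \cite{vdv} with predictable weights, as in online debiasing \cite{khamaru}. The lower bounds use von Neumann's multiplexing \cite{vn} and Batcher's sorting networks \cite{batcher}.

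\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\norm{v}_A=(v^\T Av)^{1/2}$. Vectors are compared coordinatewise. For a binary string $x$, its two extensions by one bit are $x0$ and $x1$. The constant $C$ may change between occurrences.

\section{Discrete-Time Hawkes Network}

\subsection{Set-up and background}
We use the model of \cite{wei}, with $d_1$ binary series $y_t^{(j)}$ (the nodes), $d_2$ continuous series, $d_3$ static variables, and memory depth $\tau$. The feature vector at time $t\in[T]$ is
\[
w_t=(u_t,Y_t)\in\RR^d,\qquad d=1+d_3+\tau d_2+\tau d_1 .
\]
Here $Y_t\in\{0,1\}^{\tau d_1}$ lists the node values at times $t-\tau,\dots,t-1$. The vector $u_t$ lists the constant one, the static variables and the lagged continuous series. The initial history is arbitrary. Writing $\cH_t$ for the history up to time $t$, the model is
\[
\PP\big(y_t^{(i)}=1\mid\cH_{t-1}\big)=g(w_t^\T\theta_i^\star),\qquad \theta_i^\star=(\gamma_i^\star,\alpha_i^\star),\quad i\in[d_1].
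\]
The block $\alpha_i^\star$ multiplies $Y_t$ and holds the weights of all edges into node $i$. The link $g$ is defined on an interval $D=[z_-,z_+]$.

\subsection{Estimation with Variational Inequality}
Let $\Theta$ be a closed convex set containing $\theta_i^\star$, possibly data dependent, on which $w_t^\T\theta\in D$ for all $t\in[T]$. The VI estimator is any $\hat\theta_i=(\hat\gamma_i,\hat\alpha_i)\in\Theta$ such that
\[
\langle F_T^{(i)}(\theta),\theta-\hat\theta_i\rangle\ge0\quad\forall\theta\in\Theta,\qquad
F_T^{(i)}(\theta)=\frac1T\sum_{t=1}^Tw_t\big(g(w_t^\T\theta)-y_t^{(i)}\big).
\]
We write $\WW=T^{-1}\sum_{t}w_tw_t^\T$, and $\lambda_1$ for its smallest eigenvalue.

\section{One-Step Corrected Estimation}\label{sec:onestep}
For binary networks ($d_2=d_3=0$), we also study a corrected estimator. Put $T_1=\lfloor T/2\rfloor$. For every node $j$, compute the VI estimator $\hat\theta_j$ from the first $T_1$ observations over
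\[
\Theta_+=\{(\gamma,\alpha):\ \alpha\ge0,\ \gamma\ge z_-,\ \gamma+\norm{\alpha}_1\le z_+\}.
\]
For $t\in\mathcal T=\{T_1+\tau+1,\dots,T\}$, let $\hat\EE_t$ denote expectation over the feature vector $w$ obtained by running the fitted network for $\tau$ steps from the observed history $\cH_{t-\tau-1}$. Define
\begin{equation}\label{eq:onestep}
H_t=\hat\EE_t\big[g'(w^\T\hat\theta_i)ww^\T\big],\qquad
\tilde\theta_i=\hat\theta_i+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}H_t^{-1}w_t\big(y_t^{(i)}-g(w_t^\T\hat\theta_i)\big).
\end{equation}
Each observation is weighted by its own conditional Jacobian, so $\WW$ need not be close to any deterministic matrix.

\section{Non-asymptotic Performance Guarantee}
This section states the upper and lower bounds; the proofs are in Appendix~\ref{app}. We work under two assumptions.

\begin{assumption}\label{a:link}
The link is differentiable on $D$, with $0<m_g\le g'\le M_g$ and $\rho\le g\le1-\rho$ for some $\rho>0$. Almost surely, $w_t^\T\theta_j^\star\in D$ for all $t$ and $j$.
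\end{assumption}

\begin{assumption}\label{a:net}
The network is exciting: $\alpha_j^\star\ge0$ for all $j$. Given $\cH_{t-1}$, the nodes at time $t$ are independent. The sequence $(u_t)$ is exogenous: it is deterministic, or the model holds conditionally on its whole path.
\end{assumption}

For the sigmoid link, the slope condition of \cite{wei} already gives $\rho=m_g$. The covariates may be unbounded or collinear, and their coefficients may have either sign.

\begin{theorem}[Upper bound for the VI estimator]\label{thm:vi}
Under Assumptions~\ref{a:link} and \ref{a:net}, for every $\eta\in(0,1)$ there is $C=C(\rho,\eta)$ with the following property. Let $i\in[d_1]$, $\varepsilon\in(0,1)$ and $T\ge C\tau d^{4+\eta}(d+\log(1/\varepsilon))$. With probability at least $1-\varepsilon$,
\begin{align}
\norm{\hat\alpha_i-\alpha_i^\star}_1&\le\frac{C}{m_g}\sqrt{\frac{d^{4+\eta}\,(d+\log(1/\varepsilon))}{T}},\label{eq:main}\\
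\norm{\hat\theta_i-\theta_i^\star}_\WW&\le\frac{C}{m_g}\sqrt{\frac{d\log d+\log(1/\varepsilon)}{T}}.\label{eq:pred}
\end{align}
If $d_2=d_3=0$, then on the same event $\lambda_1\ge d^{-4-\eta}/C$, and \eqref{eq:main} holds for $\norm{\hat\theta_i-\theta_i^\star}_1$.
\end{theorem}

The bound \eqref{eq:main} is deterministic, controls the stronger $\ell_1$ norm, and remains valid when $\lambda_1=0$. Since $\lambda_1\le1\le M_w$, inequality \eqref{eq:pred} also recovers \eqref{eq:old} for these networks, up to the constant.

\begin{theorem}[Upper bound for the corrected estimator]\label{thm:onestep}
Suppose in addition that $d_2=d_3=0$ and that $g'$ is Lipschitz. There is $C=C(g,\eta)$ such that, if $T\ge Cd^{17}\log(2/\varepsilon)$, then with probability at least $1-\varepsilon$,
\[
\norm{\tilde\theta_i-\theta_i^\star}_2\le C\sqrt{\frac{d^{4+\eta}\log(2/\varepsilon)}{T}} .
\]
\end{theorem}

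\begin{theorem}[Lower bounds]\label{thm:lower}
Let $g(z)=1/(1+e^{-z})$ on $D=[-18,18]$, let $d_2=d_3=0$, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For all sufficiently large $d_1$ there is $\tau\le(\log d_1)^{C(\eta)}$ such that the following holds for every $T$. There are two acyclic networks satisfying Assumptions~\ref{a:link} and \ref{a:net}, which differ only at one node $i$ and both have $\EE\lambda_1\le d^{-4+\eta}$. Every estimator $\check\theta_i$ satisfies, under at least one of them,
\[
\PP\Big(\norm{\check\theta_i-\theta_i^\star}_2\ge\tfrac12\min\big\{1,\sqrt{d^{4-\eta}/T}\big\}\Big)\ge\tfrac38 .
\]
\item[(b)] If negative edge weights are allowed, the same holds for some $\tau\le d_1$ with $d^{4-\eta}$ replaced by $\exp(d^{c})$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Thus the exponent $4$ can be lowered neither in the eigenvalue bound nor in Theorem~\ref{thm:onestep}.

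The upper bounds rest on one inequality. Call $B\in\{0,1\}^n$ a \emph{monotone $\rho$-source} if each function
\[
p_c(x)=\PP(B_c=1\mid B_{<c}=x),\qquad x\in\{0,1\}^{c-1},\ c\in[n],
\]
is nondecreasing and takes values in $[\rho,1-\rho]$.

\begin{proposition}[Anti-concentration]\label{prop:anti}
For every monotone $\rho$-source $B$, and all $a\in\RR$, $v\in\RR^n$ and $\eta\in(0,1)$,
\[
|a|+\norm{v}_1\le C(\rho,\eta)\,n^{2+\eta}\,\big(\EE(a+v^\T B)^2\big)^{1/2}.
\]
\end{proposition}

\begin{remark}[Graph recovery]
Suppose every non-zero edge weight is at least $\alpha_{\min}$. By \eqref{eq:main} and a union bound over nodes, thresholding at $\alpha_{\min}/2$ recovers the graph at all lags with probability at least $1-\varepsilon$, once
$T\ge C\big(\tau+(m_g\alpha_{\min})^{-2}\big)d^{4+\eta}(d+\log(1/\varepsilon))$.
\end{remark}

\begin{remark}[Role of the assumptions]
None of the conditions we add to \cite{wei} can simply be dropped from an eigenvalue-free bound. If $\rho=0$, a node may never fire. Without conditional independence, two nodes may coincide. Without exogeneity, a covariate may duplicate a node. In each case the edge weights are not identifiable. The sign condition is needed by Theorem~\ref{thm:lower}(b).
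\end{remark}

\section{Conclusion}
Exciting discrete-time Hawkes networks can be learned from a single trajectory of polynomial length, with no eigenvalue, sparsity or mixing condition. The worst-case exponents for $\lambda_1$ and for the minimax error are now known. Several points remain open. Our bound for the uncorrected estimator exceeds the minimax rate by a factor $\sqrt d$. The horizon required in Theorem~\ref{thm:onestep} is not optimized, and the constant $C(\rho,\eta)$ from our proof is very large. Finally, sharpness is proved for the sigmoid link, and other links may admit a smaller exponent.

\appendix
\section{Additional Technical Details}\label{app}

\subsection{Proof of the anti-concentration inequality}
Fix a monotone $\rho$-source $B$. Put $f(x)=a+v^\T x$ and $\sigma^2=\EE f(B)^2$. Note that $p_c(1-p_c)\ge\rho/2$.

The plan is to build two slightly biased copies of $B$ on which $f$ takes well separated values. The first lemma accounts for the bias.

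\begin{lemma}\label{lem:cost}
Let $Z_1,\dots,Z_n$ be bits adapted to a filtration $(\mathcal G_c)$, with $\PP(Z_c=1\mid\mathcal G_{c-1})=p_c(Z_{<c})+b_c$. Put $\operatorname{cost}(Z)=\sum_cb_c^2$. Then
$\EE\big[|f(Z)|\,e^{-\operatorname{cost}(Z)/\rho}\big]\le\sigma$.
\end{lemma}

\begin{proof}
For $x\in\{0,1\}^c$, let $\psi(x)=\EE[f(B)^2\mid B_{\le c}=x]^{1/2}$. With $p=p_c(Z_{<c})$, the Cauchy--Schwarz inequality gives
\[
\EE[\psi(Z_{\le c})\mid\mathcal G_{c-1}]\le\psi(Z_{<c})\Big(1+\frac{b_c^2}{p(1-p)}\Big)^{1/2}\le\psi(Z_{<c})\,e^{b_c^2/\rho}.
\]
So $\psi(Z_{\le c})\exp(-\sum_{l\le c}b_l^2/\rho)$ is a supermartingale starting at $\sigma$.
\end{proof}

For $x\in\{0,1\}^c$, let $h(x)=\EE[\sum_{l=1}^nB_l\mid B_{\le c}=x]$. Continuing two strings with common uniform variables preserves their order. Hence $h(x')-h(x)\ge1$ whenever $x\le x'$ and $x\ne x'$. Define
\[
N_j=\EE\big[h(B_{<j}1)-h(B_{<j}0)\big]\in[1,n],
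\]
the expected number of bits that change when bit $j$ is switched on. By orthogonality of martingale increments and Jensen's inequality,
\begin{equation}\label{eq:sumN}
\frac\rho2\sum_{j=1}^nN_j^2\le\operatorname{Var}\Big(\sum_{l=1}^nB_l\Big)\le\frac{n^2}{4}.
\end{equation}

\begin{lemma}\label{lem:key}
For every $j\in[n]$ and $\eta\in(0,1)$, we have $|v_j|\le C(\rho,\eta)\,N_j^{2+\eta}\,\sigma$.
\end{lemma}

\begin{proof}
Assume $v_j\neq0$ and write $N=N_j$. Define $\beta\in(0,1)$ by $2/\beta=2+\eta/3$, and set
\[
K=e^{192/(\rho\eta)},\qquad \bar R=\frac{2\log(8N)}{\log K},\qquad s=\log\big(8(\bar R+1)\big),\qquad L=(2Ks)^{1/(1-\beta)} .
\]
Let $U_c,V_c$, $c\in[n]$, be independent and uniform on $[0,1]$, and let $(\mathcal G_c)$ be their filtration. A path $Z$ follows the \emph{plain rule} at step $c$ if $Z_c=\one\{U_c\le p_c(Z_{<c})\}$.

\emph{Step 1: a coupling with restarts.}
We grow two strings $X\le X'$. Their first point of difference is called the \emph{root}, and $\omega$ denotes $|v_{\rm root}|$. Generate $X_{<j}$ by the plain rule, and at step $j$ form the pair $(X_{<j}0,X_{<j}1)$.

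Before step $c>j$, let the pair be $(x,x')$, and put
\[
p=p_c(x),\qquad p'=p_c(x'),\qquad \Delta_c=p'-p\ge0,\qquad q_c^2=\frac{\min\{1,|v_c|/\omega\}^\beta}{K},
\]
with $q_c\ge0$. If $U_c\le p$, move to $(x1,x'1)$. If $U_c>p'$, move to $(x0,x'0)$. Otherwise there is a disagreement, whose indicator is $I_c=\one\{p<U_c\le p'\}$, and we move to
\[
\begin{cases}
(x1,x'1)&\text{if }V_c\le q_c\quad\text{(erase)},\\
(x0,x1)&\text{if }q_c<V_c\le q_c+q_c^2\quad\text{(restart with root $c$)},\\
(x0,x'1)&\text{otherwise}\quad\text{(keep)}.
\end{cases}
\]
The lower string is never overwritten. \emph{Epoch} $r$ consists of the steps $c>j$ preceded by exactly $r$ restarts. Let $R$ be the total number of restarts, and $A=\sum_{c>j}\Delta_cq_c^2$ its compensator.

\emph{Step 2: the root keeps a large coefficient.}
Let $W_c$ be the product of $1/q_l$ over the restarts $l\le c$. We claim that $W_c\,[h(X'_{\le c})-h(X_{\le c})]$, evaluated at the pair held after step $c$, is a supermartingale for $c\ge j$. It would be a martingale if every disagreement were kept. Given a disagreement, our rule replaces $h(x'1)-h(x0)$ by the weighted mean
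\begin{align*}
&(1-q_c-q_c^2)[h(x'1)-h(x0)]+q_c[h(x'1)-h(x1)]+q_c[h(x1)-h(x0)]\\
&\qquad=(1-q_c^2)[h(x'1)-h(x0)],
\end{align*}
which proves the claim. The final strings differ, so $\EE W_n\le N$.

Since $W_n\ge K^{R/2}$, Jensen's inequality gives $\EE A=\EE R\le\bar R$. A restart at $c$ multiplies $\omega$ by at least $q_c^{2/\beta}$. Apply Markov's inequality to $W_n$ and to $A$. With probability at least $3/4$ we have $W_n\le8N$ and
\begin{equation}\label{eq:good1}
R\le\bar R,\qquad A\le8\bar R,\qquad \omega_{\rm final}\ge|v_j|\,(8N)^{-2/\beta}.
\end{equation}

\emph{Step 3: the last epoch has few disagreements.}
Fix $r$. Take the indicator that no restart has yet occurred in epoch $r$, and multiply it by the exponential of the running sum of $\Delta_cq_c^2$ over that epoch. This is a supermartingale, because $(1-z)e^z\le1$. The same holds with $I_cq_c^2$ in place of $\Delta_cq_c^2$. So, for either sum, the probability that $R=r$ and the sum exceeds $s$ is at most $e^{-s}$.

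A union bound over $r\le\bar R$ costs $2(\bar R+1)e^{-s}=1/4$. Hence there is an event $E$ of probability at least $1/2$ on which \eqref{eq:good1} holds and
\[
\sum_{c\in\text{epoch }R}\Delta_cq_c^2\le s,\qquad \sum_{c\in\text{epoch }R}I_cq_c^2\le s .
\]
Call step $c$ \emph{heavy} if $|v_c|>\omega/L$, and \emph{light} otherwise. A heavy step has $q_c^2\ge L^{-\beta}/K$, and a light step has $|v_c|\le\omega L^{\beta-1}Kq_c^2$. Therefore, on $E$, the sums over the last epoch satisfy
\begin{equation}\label{eq:good2}
\sum_{c\text{ heavy}}\Delta_c\le KL^\beta s\le L,\qquad \sum_{c\text{ light}}I_c|v_c|\le\frac{\omega_{\rm final}}{2}.
\end{equation}

\emph{Step 4: two adapted paths.}
For each integer $0\le r\le\bar R$ we define paths $Z^{r,+}$ and $Z^{r,-}$. Both copy $X$ until the root of epoch $r$ is created, and to the end if it never is. At that root, $Z^{r,+}$ takes the value $1$ and $Z^{r,-}$ the value $0$.

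Afterwards $Z^{r,+}$ follows the plain rule, so $Z^{r,+}=X'$ if $R=r$. The path $Z^{r,-}$ also follows the plain rule, with one exception: at a step $c$ of epoch $r$, it is set to $1$ if $U_c\le p'$ and either $V_c\le q_c$ or $c$ is heavy. By induction and the monotonicity of $p_c$, we have $X\le Z^{r,-}\le Z^{r,+}$ throughout epoch $r$.

Both paths are adapted. Their bias is zero before step $j$, and at most one in absolute value at step $j$. At later steps, the bias of $Z^{r,+}$ lies in $[0,\Delta_c(q_c+q_c^2)]$. The bias of $Z^{r,-}$ lies in $[0,\Delta_c]$ at heavy steps of epoch $r$, and in $[0,\Delta_cq_c]$ at all other steps. By \eqref{eq:good1} and \eqref{eq:good2}, on $E$,
\[
\operatorname{cost}(Z^{R,\pm})\le1+4A+L\le\Gamma:=1+32\bar R+L .
\]
The paths $Z^{R,+}$ and $Z^{R,-}$ differ at the last root, and elsewhere only at light steps of the last epoch with $I_c=1$. So, on $E$,
\[
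|f(Z^{R,+})|+|f(Z^{R,-})|\ge|f(Z^{R,+})-f(Z^{R,-})|\ge\omega_{\rm final}/2 .
\]

Now apply Lemma~\ref{lem:cost} to each of the at most $2(\bar R+1)$ paths and add the results:
\[
\tfrac14|v_j|\,(8N)^{-2/\beta}e^{-\Gamma/\rho}\le2(\bar R+1)\,\sigma .
\]
By the choice of $K$, we have $e^{32\bar R/\rho}=(8N)^{\eta/3}$. Also, $L$ grows like a fixed power of $\log\log N$, so $(\bar R+1)e^{(1+L)/\rho}\le C(\rho,\eta)N^{\eta/3}$ for all $N\ge1$. Together with $2/\beta=2+\eta/3$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anti}]
Lemma~\ref{lem:key} and \eqref{eq:sumN} give $\norm{v}_1\le Cn^\eta\sigma\sum_jN_j^2\le Cn^{2+\eta}\sigma$. Finally, $|a|\le\sigma+\norm{v}_1$.
\end{proof}

\subsection{Proof of the guarantee for the VI estimator}
Let $t>\tau$, and order the entries of $Y_t$ by time and then by node. Under Assumptions~\ref{a:link} and \ref{a:net}, they form a monotone $\rho$-source conditionally on $\cH_{t-\tau-1}$. Proposition~\ref{prop:anti}, applied with $\eta/4$, gives
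\begin{equation}\label{eq:cond}
\EE\big[(a+v^\T Y_t)^2\mid\cH_{t-\tau-1}\big]\ge\frac{(|a|+\norm{v}_1)^2}{\kappa},\qquad \kappa=C(\rho,\eta)\,d^{4+\eta/2}\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Make a deterministic linear change of the coordinates of $u_t$, discarding redundant ones, so that $T^{-1}\sum_tu_tu_t^\T=I$. Every linear predictor can be written in the new coordinates with the same block $\alpha$, so the left-hand sides of \eqref{eq:main} and \eqref{eq:pred} are unchanged. No change is needed if $d_2=d_3=0$.

\emph{The Gram matrix.}
Fix $(b,v)$ with $\norm{b}_2\le1$ and $\norm{v}_1=1$, and put $\zeta_t=\min\{(b^\T u_t+v^\T Y_t)^2,4\}$. As $y$ ranges over the cube, $b^\T u_t+v^\T y$ stays in an interval of length one. So either the truncation is never active, or $\zeta_t\ge1$ surely. In both cases $\EE[\zeta_t\mid\cH_{t-\tau-1}]\ge1/\kappa$ for $t>\tau$, by \eqref{eq:cond}. Since $e^{-z}\le1-z/2$ on $[0,1]$,
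\[
\EE\big[e^{-\zeta_t/4}\mid\cH_{t-\tau-1}\big]\le e^{-1/(8\kappa)} .
\]
The variable $\zeta_t$ is $\cH_{t-1}$-measurable, so this bound can be iterated along each residue class modulo $\tau$. H\"older's inequality over the $\tau$ classes gives
\[
\EE\exp\Big(-\frac1{4\tau}\sum_{t>\tau}\zeta_t\Big)\le\exp\Big(-\frac{T-\tau}{8\kappa\tau}\Big).
\]
As $T\ge2\tau$, Markov's inequality shows that $\norm{(b,v)}_\WW\ge1/(3\sqrt\kappa)$ except with probability $e^{-T/(32\kappa\tau)}$.

The map $(b,v)\mapsto\norm{(b,v)}_\WW$ is $1$-Lipschitz for the norm $\norm{b}_2+\norm{v}_1$. In this norm, our set of pairs has a $1/(6\sqrt\kappa)$-net of size at most $(1+24\sqrt\kappa)^d$. By the condition on $T$, with probability at least $1-\varepsilon/2$ we have $\norm{(b,v)}_\WW\ge1/(6\sqrt\kappa)$ on the whole set.

When $\norm{v}_1=1$, the minimizer of $\norm{(b,v)}_\WW$ over all $b$ is given by an orthogonal projection and has $\norm{b}_2\le1$. So the lower bound holds for every $b$. By homogeneity and the inequality $\norm{b}_2\le\norm{(b,v)}_\WW+\norm{v}_1$,
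\begin{equation}\label{eq:gram}
\norm{b}_2+\norm{v}_1\le13\sqrt\kappa\,\norm{(b,v)}_\WW\qquad\text{for all }(b,v).
\end{equation}
In particular, $\WW\succeq\mu I$ with $\mu=1/(169\kappa)$.

\emph{The estimation error.}
Put $\delta=\hat\theta_i-\theta_i^\star$, $\xi_t=y_t^{(i)}-g(w_t^\T\theta_i^\star)$ and $S=T^{-1}\sum_t\xi_tw_t$. The field $F_T^{(i)}$ is continuous, so a weak solution also satisfies $\langle F_T^{(i)}(\hat\theta_i),\delta\rangle\le0$. As in \cite{wei}, this gives
\[
m_g\norm{\delta}_\WW^2\le\langle F_T^{(i)}(\hat\theta_i)-F_T^{(i)}(\theta_i^\star),\delta\rangle\le S^\T\delta\le\norm{S}_{\WW^{-1}}\norm{\delta}_\WW .
\]
The $w_t$ are predictable and the $\xi_t$ are conditionally $\frac12$-sub-Gaussian. Under these conditions, \cite[Theorem~1]{aps} states that, for deterministic $\mu>0$, with probability at least $1-\varepsilon/2$,
\[
T\norm{S}^2_{(\WW+\mu I)^{-1}}\le\tfrac14\log\det(I+\WW/\mu)+\tfrac12\log(2/\varepsilon).
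\]
On the event \eqref{eq:gram} we have $\WW+\mu I\preceq2\WW$. The diagonal entries of $\WW$ are at most one, so
\[
\norm{\delta}_\WW^2\le\frac{d\log(170\kappa)+\log(2/\varepsilon)}{m_g^2\,T}.
\]
This proves \eqref{eq:pred}. Combining it with \eqref{eq:gram}, and absorbing $\log\kappa$ into $d^{\eta/2}$, proves the remaining claims.
\end{proof}

\subsection{Proof of the guarantee for the corrected estimator}
We use the vector case of Freedman's inequality \cite[Corollary~1.3]{tropp}. Let $M$ be a martingale in $\RR^d$ starting at zero, whose increments have norm at most $b$, and let $\langle M\rangle$ be the sum of the conditional second moments of these norms. Then
\[
\PP\big(\norm{M_T}_2\ge z,\ \langle M\rangle_T\le s^2\big)\le(d+1)\exp\Big(-\frac{z^2/2}{s^2+bz/3}\Big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:onestep}]
We may assume $\eta\le1/4$. Put $\ell=\log(2d/\varepsilon)$. Every binary window has positive probability, so $\theta_j^\star\in\Theta_+$ for all $j$. By Theorem~\ref{thm:vi}, with probability at least $1-\varepsilon/2$,
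\[
\max_j\norm{\hat\theta_j-\theta_j^\star}_1\le r:=C\sqrt{d^{5+\eta}\ell/T}.
\]
We condition on $\cH_{T_1}$ and work on this event.

The fitted network is exciting, so \eqref{eq:cond} applies to it and gives $v^\T H_tv\ge m_g\norm{v}_1^2/\kappa$ for all $v\in\RR^d$. Taking $v=H_t^{-1}z$ shows that $\norm{H_t^{-1}z}_1\le(\kappa/m_g)\norm{z}_\infty$. Averaging $z^\T H_t^{-1}z$ over sign vectors $z$ then gives $\operatorname{tr}H_t^{-1}\le\kappa/m_g$.

Put $\delta=\hat\theta_i-\theta_i^\star$, $a_t=H_t^{-1}w_t$ and $e_t=\delta-a_t\,g'(w_t^\T\hat\theta_i)\,w_t^\T\delta$. Viewed as functions of $w_t$, these satisfy
\[
\norm{a_t}_2\le C\kappa,\qquad \hat\EE_t\norm{a_t}_2^2\le\frac{\operatorname{tr}H_t^{-1}}{m_g}\le C\kappa,\qquad \norm{e_t}_2\le C\kappa r,\qquad\hat\EE_te_t=0 .
\]
Since $g'$ is Lipschitz, a Taylor expansion in \eqref{eq:onestep} gives
\begin{equation}\label{eq:decomp}
\norm{\tilde\theta_i-\theta_i^\star}_2\le\Big\|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}a_t\xi_t\Big\|_2+\Big\|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}e_t\Big\|_2+C\kappa r^2 .
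\end{equation}

Couple the fitted and true networks one bit at a time. This shows that their laws for $w_t$ given $\cH_{t-\tau-1}$ are within total variation distance $dM_gr$. Both $e_t$ and $\norm{a_t}_2^2$ are $\cH_{t-1}$-measurable. Center them by their true conditional means given $\cH_{t-\tau-1}$, and apply Freedman's inequality along each residue class modulo $\tau$. We have $|\mathcal T|\ge T/4$ and $\sqrt{\tau\ell/T}\le r$. Hence, with probability at least $1-\varepsilon/4$,
\[
\Big\|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}e_t\Big\|_2\le C\kappa dr^2,\qquad
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\norm{a_t}_2^2\le C\kappa+C\kappa^2dr .
\]
The condition on $T$ gives $\kappa dr\le C$ and $\kappa dr^2\le C\sqrt{\kappa\ell/T}$.

Finally, $a_t\xi_t$ is a martingale difference sequence for $(\cH_t)$, with conditional second moment at most $\norm{a_t}_2^2$. Outside a further event of probability $\varepsilon/4$, Freedman's inequality bounds the first term of \eqref{eq:decomp} by $C(\sqrt{\kappa\ell/T}+\kappa\ell/T)$. All three terms are therefore at most $C\sqrt{\kappa\ell/T}$, and $\kappa\ell\le Cd^{4+\eta}\log(2/\varepsilon)$.
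\end{proof}

\subsection{Proof of the lower bounds}
A \emph{system} is an acyclic collection of binary units. Given its parents, each unit fires independently with probability $g(\text{input})$, where $g$ is the sigmoid and the input is an affine function of the parents with values in $[-18,18]$. Below, $\tilde O$ hides constants and powers of $\log k$ that depend only on $J$.

\begin{lemma}\label{lem:system}
Fix an integer $J\ge1$. For all large $k$ there is a system with non-negative weights, $\tilde O(k)$ units and depth $\tilde O(1)$, together with an affine function $F$ of its units, such that
\[
\EE F^2\le C(J)\,k^{-4+2^{2-J}} .
\]
One unit has coefficient $1$ in $F$, and the coefficients of $F$, including the constant, have $\ell_1$ norm at most $6$.
\end{lemma}

\begin{proof}
A \emph{bundle} is a set of units with a common input. It \emph{encodes} a bit $b$ if its average is within $1/8$ of $b$. A single unit encodes its own value.

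Apart from one starting unit, we only create bundles of size $G\ge G_{\min}=\lceil2560\log k\rceil$. Let $E$ be the event that each of their averages is within $\epsilon_G=\sqrt{10\log k/G}\le1/16$ of its conditional mean. There will be $\tilde O(k)$ bundles, so Hoeffding's inequality gives $\PP(E^c)\le k^{-18}$. All identities below are asserted on $E$.

\emph{Gates.}
Let two bundles with averages $a,a'$ encode two bits. Since $g(-3)<1/16$, a bundle of size $G_{\min}$ with input $12(a+a')-6$ encodes their OR. With input $12(a+a')-18$, it encodes their AND. A sorting network \cite{batcher} sorts $Q$ bits using $O(Q\log^2Q)$ such gates in depth $O(\log^2Q)$. Its outputs are the indicators that the sum of the bits is at least $l$, for $l\in[Q]$.

\emph{Amplifiers.}
The map $\phi(a)=g(12a-6)$ sends $[0,1/8]$ into $[0,1/16]$ and is $\frac12$-Lipschitz there. Let $a_0$ be its fixed point in this interval. By symmetry, $a_1=1-a_0$ is its fixed point in $[7/8,1]$.

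Given a bundle encoding $b$, append a chain of $\lceil\log_2k\rceil$ bundles of size $G$, where $k^{2^{-J}}\le G\le k$. Each has input $12a-6$, with $a$ the average of the preceding bundle. By contraction, the number $S$ of active units in the last bundle satisfies $|S-Ga_b|\le3G\epsilon_G$.

Expand $S=\sum_{l=1}^G\one\{S\ge l\}$. The terms with $Ga_0+3G\epsilon_G<l\le Ga_1-3G\epsilon_G$ all equal $b$, and for large $k$ their number $G'$ is at least $G/2$. The terms with $l\le Ga_0-3G\epsilon_G$ or $l>Ga_1+3G\epsilon_G$ are constant. The remaining indices form a deterministic set $\mathcal L$ of size $\tilde O(\sqrt G)$. Thus, for a constant $c_0\in[0,G]$,
\begin{equation}\label{eq:amp}
b=\frac{S-c_0}{G'}-\frac1{G'}\sum_{l\in\mathcal L}\one\{S\ge l\}.
\end{equation}
The first term is affine in the units. The indicators in the second term are encoded by sorting the $G$ units of the last bundle. The whole amplifier uses $\tilde O(G)$ units.

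\emph{The invariant.}
We maintain an affine function of the units that has the form
\[
F=\pm u\sum_{q=1}^Qb_q+\mathrm{err},
\]
where $u>0$ and $Q$ are deterministic and each $b_q$ is an encoded bit. Initially $F$ is the starting unit, which has input $0$, so $u=Q=1$ and $\mathrm{err}=0$.

An \emph{amplification of size $G$} applies \eqref{eq:amp} to every $b_q$ and subtracts the resulting affine terms from $F$. It flips the sign, replaces $u$ by $u/G'$, replaces $Q$ by $Q|\mathcal L|$, and leaves $\mathrm{err}$ unchanged. It uses $\tilde O(QG)$ units and adds at most $4uQ$ to the $\ell_1$ norm of the coefficients.

\emph{First phase.}
Perform amplifications of sizes $G_j=\lceil k^{2^{-j}}\rceil$ for $j=0,\dots,J-1$. By induction, after $j$ rounds,
\[
Q=\tilde O\big(k^{1-2^{-j}}\big),\qquad u\le2^jk^{-2+2^{1-j}} .
\]
So each round uses $\tilde O(k)$ units. Let $u_*$ be the value of $u$ after $J$ rounds.

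\emph{Second phase.}
Each round now starts with an amplification of size $G=G_J=\lceil k^{2^{-J}}\rceil$. Let $\Sigma$ be the sum of all the resulting bits. Sort these bits and retain only the outputs $\one\{\Sigma\ge lG'\}$, $l\ge1$. The retained bits sum to $\lfloor\Sigma/G'\rfloor$. So the invariant holds again with $u=u_*$, and $|\mathrm{err}|$ grows by at most $u_*$.

For large $k$, such a round replaces $Q$ by $\lfloor Q|\mathcal L|/G'\rfloor\le QG^{-1/3}$, and it uses $\tilde O(k)$ units. The phase starts with $Q<k$, so $Q=0$ after at most $3\cdot2^J$ rounds. Then $|F|\le3\cdot2^Ju_*$ on $E$.

The starting unit keeps its coefficient $1$. The first round adds at most $4$ to the $\ell_1$ norm, and each later round adds $\tilde O(k^{-1/2})$, so the total is at most $6$. Hence $\EE F^2\le9\cdot4^Ju_*^2+36k^{-18}$, which is the claimed bound. The number of rounds depends only on $J$, and each has depth $\tilde O(1)$.
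\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Choose $J$ with $2^{2-J}\le\eta/2$. Apply Lemma~\ref{lem:system} with $k=\lfloor d_1/(\log d_1)^{C}\rfloor$, where $C$ is large enough that the system has fewer than $d_1$ units. Make each unit a node, and let a node of depth $l$ read a parent of depth $l'$ at lag $l-l'$. Take $\tau$ to be the depth of the system plus one. Add a target node $i$ with no children, and fill up to $d_1$ with isolated nodes.

For each $s$, the values of the depth-$l$ nodes at times $s+l$ form a copy of the system, and these copies are independent. Draw the initial history from this stationary law, and set the target's initial history to zero. Every $w_t$ then contains the complete copy with $s=t-\tau$. Writing $F$ as $v^\T w_t$, we have $1\le\norm{v}_2\le\norm{v}_1\le6$. Since $d=\tilde O(k)$, for large $d_1$,
\[
\EE\lambda_1\le\EE\,v^\T\WW v=\EE F^2\le d^{-4+\eta}.
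\]

Write $v=(v_0,v^+-v^-)$ with $v^\pm\ge0$ of disjoint supports, and put $\delta=\min\{1,\sqrt{d^{4-\eta}/T}\}$. Give the target either the parameter $(0,\delta v^-)$ or the parameter $(\delta v_0,\delta v^+)$. Both networks are acyclic and satisfy Assumptions~\ref{a:link} and \ref{a:net}. The two parameters differ by $\delta v$, whose norm is at least $\delta$.

Two Bernoulli laws whose logits differ by $z$ have Kullback--Leibler divergence at most $z^2/8$. By the chain rule, the two laws of the trajectory have divergence at most $T\delta^2\,\EE F^2/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. No estimate lies at distance less than $\delta/2$ from both parameters. So the two error probabilities sum to at least $3/4$, which proves (a).

(b) With negative weights, the input $6-12a$ gives a NOT gate, so every Boolean circuit can be simulated. Give all bundles size $k$. Each then fails to encode its bit with probability at most $e^{-k/128}$, given correct inputs.

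Let $F_0$ be the starting unit. Given $F_j$, use a circuit to compute the bit $\one\{F_j>0\}$ from the units appearing in $F_j$. Let $a$ be the average of its output bundle, and set
\[
F_{j+1}=F_j-(5/8)^j\big(a-\tfrac12\big).
\]
If no bundle fails, induction gives $|F_j|\le(5/8)^j$. For $j\le k$, the coefficients of $F_j$ are rationals with $O(k)$ bits, so all the circuits together have size $k^{O(1)}$. The coefficients of $F_k$ have $\ell_1$ norm at most $5$, and one of them equals $1$. Thus $\EE F_k^2\le e^{-c_1k}$ for an absolute $c_1>0$ and all large $k$.

Take $k$ to be a sufficiently small power of $d_1$, so that the system has fewer than $d_1$ units. Then $\tau\le d_1$ and $d\le1+d_1^2$, so $\EE F_k^2\le\exp(-d^c)$ for an absolute $c>0$. The argument of part (a), applied to $F_k$, completes the proof.
\end{proof}

\end{document}
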